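# Sinkhorn graph Laplacians learn the Wasserstein geometry at almost every regularization scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a compact manifold parametrize a non-degenerate family of smooth deformations of an arbitrary compactly supported probability measure. We show that the ratio of the Sinkhorn divergence $S_\beta$ to the squared Wasserstein distance tends to $1$ uniformly on the family as $\beta\to0$, provided $\beta$ avoids a set of dyadic scales $2^{-k}$, $k\in\mathcal E$, with $\sum_{k\in\mathcal E}1/k<\infty$. Along such $\beta$, the Sinkhorn Riemannian metric converges to Otto's metric. Moreover, graph Laplacians built from $S_\beta$ converge spectrally to the Wasserstein Laplace–Beltrami operator, with no relation required between $\beta$ and the bandwidth. For doubling measures no scale is excluded. In general the condition on $\mathcal E$ is sharp: for every infinite $\mathcal E$ satisfying it, these conclusions fail along $\mathcal E$ for the rotations of some bounded planar density.

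## 1 Introduction

### 1.1 Motivation

Suppose that we observe probability measures $\mu_{x_1},\dots,\mu_{x_N}$ on $\mathbb R^d$, with parameters $x_i$ sampled from an unknown manifold $\mathcal M$. We would like to recover the geometry that the Wasserstein distance $W_2$ induces on $\mathcal M$. In practice $W_2^2$ is often replaced by the Sinkhorn divergence $S_\beta$, which is easier to compute and to estimate.

Xu [17] analyzed this procedure for fixed $\beta>0$. The Hessian of $S_\beta$ defines a Riemannian metric $g^\beta$, and
$$|S_\beta(\mu_p,\mu_q)-d_{g^\beta}(p,q)^2|\le K\,d_{g^\beta}(p,q)^4. \tag{1}$$
It follows that graph Laplacians converge pointwise to a Laplacian for $g^\beta$. The dependence of $g^\beta$ and $K$ on $\beta$ was left open. So was the question of whether the procedure recovers the Wasserstein geometry when $\beta$ is small.

The difficulty is that a graph Laplacian with bandwidth $\varepsilon$ uses divergences of size $\varepsilon$. The general additive bound $|S_\beta-W_2^2|\le C\beta\log(1/\beta)$ is therefore useful only when $\beta\ll\varepsilon$, where most of the benefit of regularization is lost. We need a bound on the *relative* error, valid arbitrarily close to the diagonal. Such a bound implies that $g^\beta$ converges to Otto's metric $g^0$. That convergence was derived informally in [11] and has been proved in two special cases [12, 18].

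### 1.2 Contributions

We work with the following model.

**Assumption 1 (Deformations of an arbitrary measure).** $\mathcal M$ is a smooth, compact, connected $m$-dimensional manifold without boundary. Every point has a chart $U\subset\mathbb R^m$ on which $\mu_p=(\Psi_p)_\#\mu$. Here the *template* $\mu$ is a compactly supported probability measure on $\mathbb R^d$, the map $\Psi:U\times\mathbb R^d\to\mathbb R^d$ is smooth, and each $\Psi_p=\Psi(p,\cdot)$ is a diffeomorphism.

This includes the particle systems of [17], and its deformation model when the deformations are smooth diffeomorphisms. The template may be singular, fractal or of mixed dimension.

**Definition 1.1.** Let $I_k=(2^{-k-1},2^{-k}]$ for $k\ge1$. A set $\mathcal E$ of positive integers is *thin* if $\sum_{k\in\mathcal E}1/k<\infty$. We say that $\beta\to0$ *off* $\mathcal E$ if $\beta\to0$ and $\beta\notin\bigcup_{k\in\mathcal E}I_k$.

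We prove three results.

1. The relative error of $S_\beta$ tends to zero uniformly off a thin set, and so does $g^\beta-g^0$. For doubling templates the thin set is empty (Theorem 3.1).
2. Off the same set, Sinkhorn graph Laplacians converge spectrally to the Laplacian of $g^0$, however slowly or quickly $\beta$ tends to zero (Theorem 3.2).
3. Every infinite thin set consists of bad scales for some template (Theorem 3.3). In particular, the unrestricted limit $g^\beta\to g^0$ is false in general.

We also show that the constant $K$ in (1) grows at most polynomially in $1/\beta$ (Remark 4.1). Finally, we remove all regularity assumptions on the measure from the main theorem of [18] and improve its rate from $\sqrt\beta$ to $\beta$ (Corollary 4.1).

Section 2 contains background and related work. Section 3 states the theorems, Section 4 proves the estimates on $S_\beta$, and Section 5 constructs the counterexample. The passage from these estimates to graph Laplacians is in Appendix A.

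## 2 Preliminaries

Throughout, $0<\beta\le1/2$. Constants $c,C>0$ may change from line to line and never depend on $\beta$.

| Symbol | Meaning |
|---|---|
| $d_{\mathcal M}$ | distance of a fixed smooth background metric on $\mathcal M$ |
| $g_p(\xi)$ | the quadratic form $g_p(\xi,\xi)$ |
| $N,\ \varepsilon,\ \beta$ | sample size, bandwidth, regularization |
| $G_s\nu(x)$ | $\int e^{-\lvert x-y\rvert^2/s}\,d\nu(y)$ |
| $h$ | a continuous kernel on $[0,\infty)$ with $h(0)>0$ and $0\le h(s)\le Ce^{-cs}$ |

### 2.1 Construction of the graph Laplacian

Let $m_2=\int_{\mathbb R^m}\xi_1^2h(|\xi|^2)\,d\xi$. Given a symmetric $D:\mathcal M\times\mathcal M\to[0,\infty)$ and samples $x_1,\dots,x_N$, the rescaled graph Laplacian is
$$\mathcal L_Nu(x_i)=\frac{2}{m_2N\varepsilon^{m/2+1}}\sum_{j=1}^N h\!\left(\frac{D(x_i,x_j)}{\varepsilon}\right)\big(u(x_i)-u(x_j)\big).$$
Denote its eigenvalues by $\lambda_0^N\le\lambda_1^N\le\cdots$. Let $u_j^N$ be corresponding eigenvectors, orthonormal for the empirical measure.

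Let $g$ be a continuous Riemannian metric, and let the samples be i.i.d. with a continuous positive density $P$ with respect to $\mathrm{vol}_g$. Write $\lambda_0\le\lambda_1\le\cdots$ for the eigenvalues of the form
$$E(u)=\int|du|_g^2\,P^2\,d\mathrm{vol}_g,\qquad u\in H^1(\mathcal M),$$
on $L^2(P\,\mathrm{vol}_g)$. The associated operator is $-P^{-1}\mathrm{div}_g(P^2\,\mathrm{grad}_g\,\cdot)$, as in [17].

We say that $\mathcal L_N$ *converges spectrally for* $g$ if the following hold almost surely.

- For every $j$, $\lambda_j^N\to\lambda_j$.
- There are maps $\iota_N:\mathcal M\to\{x_1,\dots,x_N\}$ converging uniformly to the identity with the following property. Every subsequence has a further subsequence along which the $u_j^N\circ\iota_N$ converge in $L^2$ to orthonormal eigenfunctions with eigenvalues $\lambda_j$.

### 2.2 Sinkhorn divergences

For compactly supported probability measures, set
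$$\mathrm{OT}_\beta(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2d\pi+\beta\,\mathrm{KL}(\pi|\mu\otimes\nu),$$
$$S_\beta(\mu,\nu)=\mathrm{OT}_\beta(\mu,\nu)-\tfrac12\mathrm{OT}_\beta(\mu,\mu)-\tfrac12\mathrm{OT}_\beta(\nu,\nu).$$
We have $S_\beta\ge0$ [7]. For measures supported in a fixed ball, [9, Theorem 1] gives
$$|S_\beta-W_2^2|\le C\beta\log(1/\beta). \tag{2}$$

The optimal plan $\pi_{\mu\nu}$ has density $\exp((f(x)+\tilde f(y)-|x-y|^2)/\beta)$ with respect to $\mu\otimes\nu$. On a ball containing both supports, the potentials $f,\tilde f$ are Lipschitz, with a constant depending only on the ball [13].

When the marginals agree, there is a positive measure $a$ such that
$$\pi_{\nu\nu}=e^{-|x-y|^2/\beta}\,a\otimes a,\qquad \nu=(G_\beta a)\,a.$$
Since $\pi_{\nu\nu}(Q\times Q)\le\nu(Q)$, it follows that
$$a(Q)^2\le e^4\,\nu(Q)\qquad\text{if }\operatorname{diam}Q\le2\sqrt\beta. \tag{3}$$

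To compare different plans, we lift them to a common space. Let $X,Y$ be bounded random vectors on $(\Omega,\mathbb P)$ with laws $\mu,\nu$. On $\Omega\times\Omega$, unprimed variables refer to the first factor and primed variables to the second. Define
$$\pi_{XY}=\frac{d\pi_{\mu\nu}}{d(\mu\otimes\nu)}(X,Y')\;\mathbb P\otimes\mathbb P\ \in\Pi(\mathbb P,\mathbb P),$$
and call $|X-Y'|^2$ the cost of the pair $(X,Y)$.

Suppose that two pairs have costs $c_0,c_1$, lifted plans $\pi_0,\pi_1$, and values $O_0,O_1$ of $\mathrm{OT}_\beta$. Integrating $\log(d\pi_0/d\pi_1)$ against $\pi_0$ gives
$$O_1-O_0=\int(c_1-c_0)\,d\pi_0-\beta\,\mathrm{KL}(\pi_0|\pi_1). \tag{4}$$
Exchanging the indices and adding gives (cf. [6, Lemma 4.5])
$$\int(c_1-c_0)\,d(\pi_0-\pi_1)=\beta\,\mathrm{KL}(\pi_0|\pi_1)+\beta\,\mathrm{KL}(\pi_1|\pi_0). \tag{5}$$

Under Assumption 1, the Sinkhorn metric [11] and Otto's metric [15] are given in charts by
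$$g^\beta_p(\xi)=\lim_{t\to0}\frac{S_\beta(\mu_p,\mu_{p+t\xi})}{t^2},\qquad g_p^0(\xi)=\min\Big\{\int|w|^2d\mu_p:\ \partial_\xi\mu_p+\operatorname{div}(w\mu_p)=0\Big\}.$$
Let $\mathcal Z=\{z\in L^2(\mu;\mathbb R^d):\operatorname{div}(z\mu)=0\}$. Then
$$g^0_p(\xi)=\inf_{z\in\mathcal Z}\int|\partial_\xi\Psi_p+\nabla\Psi_p\,z|^2d\mu=\sup_{\phi\in C_c^\infty}\Big\{2\,\partial_\xi\!\int\phi\,d\mu_p-\int|\nabla\phi|^2d\mu_p\Big\}. \tag{6}$$
The first equality is a change of variables. The second holds because the minimal $w$ is the projection of any admissible $w$ onto the closure of the gradients. By (6), $g^0$ is both upper and lower semicontinuous, hence continuous.

We call the family *non-degenerate* if $p\mapsto\mu_p$ is injective and $g^0$ is positive definite.

### 2.3 Related work

Lavenant et al. [11] developed the geometry of $g^\beta$ and argued informally that $g^\beta\to g^0$. Mordant and Xu [12] proved this for finitely supported measures. They also obtained an exponential rate and convergence of derivatives, which we do not recover. Xu [18] proved $|g^\beta-g^0|\le C\sqrt\beta$ for compactly supported bounded densities with finite Fisher information, in the direction of a smooth gradient field. The case of general tangent vectors is noted there as open.

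General tangent vectors are unavoidable for us. The velocity of a deformation, even a rotation, need not be a gradient, and its projection onto the tangent space is a priori only in $L^2$. Graph Laplacians also require estimates away from the diagonal. The $O(\beta^2)$ bias bound of [5] holds under Fisher information assumptions and, like (2), is additive.

Manifold learning with $W_2$ itself is studied in [10, 14]. In [14], graph Dirichlet energies are shown to $\Gamma$-converge for densities bounded above and below. Our Appendix A follows the variational method of [3, 8].

Several of our tools have precedents. For single atoms, (3) appears in the proof of [12, Proposition 3.1]. The Taylor remainder in Proposition 4.2 also plays a role in [18]. The use of the relative de Bruijn identity to sum an error over all noise levels is familiar from mismatched estimation [16].

## 3 Approximation of the Wasserstein distance and convergence of the graph Laplacian

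A measure $\mu$ is *doubling* if $\mu(B(x,2r))\le C\mu(B(x,r))$ for all $x\in\operatorname{supp}\mu$ and $r>0$. Examples include finitely supported measures and Ahlfors regular fractal measures. So do densities bounded above and below on a bounded Lipschitz domain or a compact submanifold.

**Theorem 3.1.** *Under Assumption 1, there is a thin set $\mathcal E$ such that, as $\beta\to0$ off $\mathcal E$,*
$$\sup_{p\ne q}\frac{|S_\beta(\mu_p,\mu_q)-W_2^2(\mu_p,\mu_q)|}{d_{\mathcal M}(p,q)^2}\to0\qquad\text{and}\qquad g^\beta\to g^0\ \text{ uniformly}.$$
*If the family is non-degenerate, then also $S_\beta(\mu_p,\mu_q)/W_2^2(\mu_p,\mu_q)\to1$ uniformly over $p\neq q$. If the templates are doubling, one can take $\mathcal E=\emptyset$.*

Thin sets have density zero. Thus, if $\log_2(1/\beta)$ is drawn uniformly from $[n,2n]$, the probability of hitting an excluded scale tends to zero as $n\to\infty$.

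For the graph Laplacian, we assume that the bandwidth satisfies
$$\varepsilon_N\to0,\qquad N\varepsilon_N^{m/2}/\log N\to\infty. \tag{7}$$

**Theorem 3.2.** *Suppose that Assumption 1 holds, that the family is non-degenerate, and that the samples are i.i.d. with a continuous positive density. Let $\varepsilon_N$ satisfy (7), and let $\beta_N\to0$ off the set $\mathcal E$ of Theorem 3.1. Then the graph Laplacians built from $S_{\beta_N}(\mu_p,\mu_q)$ converge spectrally for $g^0$.*

The class of thin sets cannot be made smaller.

**Theorem 3.3.** *Let $\mathcal E$ be an infinite thin set and let $\delta\in(0,1/2)$. There is a probability measure $\mu$ with a bounded positive density on a planar annulus whose rotations $\{\mu_\theta\}_{\theta\in\mathbb S^1}$ form a non-degenerate family with*
$$g^0(\partial_\theta)\le\delta,\qquad \liminf_{k\in\mathcal E,\ k\to\infty}g^{2^{-k}}(\partial_\theta)\ge0.9.$$
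*Moreover, for uniform sampling and any $\varepsilon_N$ satisfying (7), there are $\beta_N\to0$ in $\{2^{-k}:k\in\mathcal E\}$ and $\tau\in(0,\delta]$ such that, almost surely, $\lambda_j^N\to\tau\lambda_j$ for all $j$. Here the $\lambda_j$ are the eigenvalues for $g^0$.*

The idea behind Theorem 3.1 is as follows. The lower bound on $S_\beta$ holds at every scale. The upper bound can fail only if the plan $\pi_{\nu\nu}$ moves mass much farther than $\sqrt\beta$ at points where the optimal velocity is large. Each such failure uses up relative entropy, and at scale $2^{-k}$ only entropy of order $k$ is available. This is the source of the weights $1/k$.

## 4 Estimates for Sinkhorn divergences

### 4.1 Self-transport

Let $\pi_x$ be the conditional law of $y$ given $x$ under $\pi_{\nu\nu}$, and set
$$M_{\nu,\beta}(x)=\frac1\beta\int|x-y|^2\,d\pi_x(y).$$

**Lemma 4.1.** *For every compactly supported probability measure $\nu$,*
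$$\int|x-y|^2d\pi_{\nu\nu}\le\frac{d\beta}2,\qquad\int e^{|x-y|^2/(2\beta)}d\pi_{\nu\nu}\le2^{d/2}, \tag{8}$$
$$M_{\nu,\beta}(x)\le C_d+6\log\frac{G_{4\beta}\nu(x)}{G_\beta\nu(x)}. \tag{9}$$

*Proof.* By scaling, take $\beta=1$. For $v\in\mathbb R^d$,
$$\int e^{v\cdot(x-y)}d\pi_{\nu\nu}=e^{|v|^2/4}\iint e^{-|x-y-v/2|^2}da(x)\,da(y)\le e^{|v|^2/4}.$$
The inequality is Cauchy–Schwarz for the positive definite Gaussian kernel, for which $a$ and its translates have norm $1$. Expanding at $v=0$ gives the first bound in (8). Averaging over a standard Gaussian $v$ gives the second.

For (9), take $x=0$. The function $\psi(s)=\log\int e^{-s|y|^2}da$ is convex, so
$$M_{\nu,1}(0)=-\psi'(1)\le12\big(\psi(1/4)-\psi(1/3)\big).$$
Since $|y|^2+|y-y'|^2\ge(|y|^2+|y'|^2)/3$,
$$G_1\nu(0)=\iint e^{-|y|^2-|y-y'|^2}da(y)\,da(y')\le e^{2\psi(1/3)}.$$
Partition $\mathbb R^d$ into cubes $Q$ of diameter $1$. By (3) and Cauchy–Schwarz,
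$$e^{2\psi(1/4)}\le e^4\Big(\sum_Q\frac{\sup_Qe^{-|y|^2/2}}{\inf_Qe^{-|y|^2/4}}\Big)\Big(\sum_Q\nu(Q)\inf_Qe^{-|y|^2/4}\Big)\le C_d\,G_4\nu(0).$$
The last three displays give (9). ∎

### 4.2 Upper and lower bounds

In this subsection, $X,Y$ are bounded random vectors with laws $\mu,\nu$.

**Proposition 4.1.** *Let $V=Y-X$. Then $S_\beta(\mu,\nu)\le\mathbb E|V|^2+2\mathcal R$, where*
$$\mathcal R=\sum_{Z=X,Y}\int\Big(1+\frac{|Z-Z'|^2}\beta\Big)|V-V'|^2\,d\pi_{ZZ}.$$

*Proof.* By (4) and the symmetry of $\pi_{XX}$ and $\pi_{YY}$,
$$\mathrm{OT}_\beta(\mu,\nu)-\mathrm{OT}_\beta(\mu,\mu)\le\mathbb E|V|^2+\int(X-X')\cdot(V-V')\,d\pi_{XX},$$
$$\mathrm{OT}_\beta(\mu,\nu)-\mathrm{OT}_\beta(\nu,\nu)\le\mathbb E|V|^2-\int(Y-Y')\cdot(V-V')\,d\pi_{YY}.$$
Put $\zeta=|Y-Y'|^2-|X-X'|^2$. Then
$$(X-X')\cdot(V-V')\le\zeta/2\le(Y-Y')\cdot(V-V').$$
Therefore $S_\beta(\mu,\nu)\le\mathbb E|V|^2+J/4$, where $J=\int\zeta\,d(\pi_{XX}-\pi_{YY})$.

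Let $r_0,r_1$ be the densities of the two plans. By (5) and the inequality $(r_0-r_1)\log(r_0/r_1)\ge2(r_0-r_1)^2/(r_0+r_1)$,
$$\int\frac{(r_0-r_1)^2}{r_0+r_1}\,d(\mathbb P\otimes\mathbb P)\le\frac J{2\beta}.$$
For either $Z=X$ or $Z=Y$, we have $|\zeta|\le(2|Z-Z'|+|V-V'|)\,|V-V'|$. Write $F_Z$ for the integrand in $\mathcal R$. Then $|\zeta|\le2F_Z$ where $|V-V'|>\sqrt\beta$, and $\zeta^2\le5\beta F_Z$ elsewhere. Applying Cauchy–Schwarz on the second set,
$$J\le2\mathcal R+\sqrt{5\beta\mathcal R}\,\sqrt{J/(2\beta)}\le\tfrac{13}4\mathcal R+\tfrac12J.$$
Hence $J/4\le2\mathcal R$. ∎

**Proposition 4.2.** *Let $\phi\in C_c^\infty(\mathbb R^d)$ and $A>0$. There are $C,t_0>0$, depending only on $d,\phi,A$, such that if $0<t\le t_0$ and $|X-Y|\le At$ almost surely, then*
$$S_\beta(\mu,\nu)\ge2t\int\phi\,d(\nu-\mu)-t^2\int|\nabla\phi|^2d\mu-Ct^2(t+\sqrt\beta).$$
*If $Y=X+t\nabla\phi(X)$, then $\sqrt\beta$ can be replaced by $\beta$.*

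*Proof.* Let $Z=X+t\nabla\phi(X)$, with law $\eta$. Write $\pi=\pi_{XY}$ and $\tilde\pi=\pi_{ZZ}$, and let
$$B(x,y)=\phi(y)-\phi(x)-\nabla\phi(x)\cdot(y-x).$$
By (4),
$$\mathrm{OT}_\beta(\mu,\nu)-\mathrm{OT}_\beta(\eta,\nu)\ge2t\int\nabla\phi(X)\cdot(Y'-X)\,d\pi-t^2\int|\nabla\phi|^2d\mu,$$
$$\mathrm{OT}_\beta(\eta,\eta)-\mathrm{OT}_\beta(\mu,\mu)\ge2t\int(X-X')\cdot(\nabla\phi(X)-\nabla\phi(X'))\,d\tilde\pi=4t\int B(X,X')\,d\tilde\pi.$$
Add half of the second inequality to the first, and use $S_\beta(\eta,\nu)\ge0$. This gives
$$S_\beta(\mu,\nu)\ge2t\int\phi\,d(\nu-\mu)-t^2\int|\nabla\phi|^2d\mu-2t(e_1+e_2),$$
where
$$e_1=\int[B(X,Y')-B(X,X')]\,d\pi,\qquad e_2=\int B(X,X')\,d(\pi-\tilde\pi).$$

Let $H=\mathrm{KL}(\pi|\tilde\pi)$, which is finite. The weighted Pinsker inequalities [2, Theorem 2.1] bound $\int F\,d|\pi-\tilde\pi|$, for $F\ge0$, by each of
$$\sqrt{2H}\,\Big(1+\log\int e^{F^2}d\tilde\pi\Big)^{1/2},\qquad\Big(\tfrac32+\log\int e^{2F}d\tilde\pi\Big)\big(\sqrt H+\tfrac12H\big).$$
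For small $t$ we have $|X-X'|\le2|Z-Z'|$. So (8) yields
$$\int|X-X'|\,d|\pi-\tilde\pi|\le C\sqrt{\beta H},\qquad\int|X-X'|^2d|\pi-\tilde\pi|\le C\beta(\sqrt H+H). \tag{10}$$

The difference of costs $\zeta=|X-Y'|^2-|Z-Z'|^2$ satisfies $|\zeta|\le Ct(|X-X'|+t)$. By (5) and (10), $\beta H\le Ct\sqrt{\beta H}+Ct^2$, and so $\beta H\le Ct^2$. The integrand of $e_1$ is also bounded by $Ct(|X-X'|+t)$, and $|B(X,X')|\le C|X-X'|^2$. Now (8) and (10) give $|e_1|+|e_2|\le Ct(t+\sqrt\beta)$, which proves the first claim.

Suppose next that $Y=Z$. Up to a sum of functions of one variable, which does not affect (5),
$$\zeta=-2tB(X,X')-t^2|\nabla\phi(X)-\nabla\phi(X')|^2.$$
Hence $H\le Ct(\sqrt H+H)$. For small $t$ this gives $H\le Ct^2$ and $|e_2|\le Ct\beta$. Since $\pi$ has equal marginals,
$$e_1=\frac t2\int|\nabla\phi(X)-\nabla\phi(X')|^2d\pi+O(t^2)=O(t\beta+t^2).\qquad∎$$

**Corollary 4.1.** *Let $\phi\in C_c^\infty(\mathbb R^d)$. For every compactly supported $\mu$, the curve $\mu_t=(\mathrm{id}+t\nabla\phi)_\#\mu$ satisfies*
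$$\Big|\lim_{t\to0}\frac{S_\beta(\mu,\mu_t)}{t^2}-\int|\nabla\phi|^2d\mu\Big|\le C(d,\phi)\,\beta.$$

*Proof.* Apply both propositions with $Y=X+t\nabla\phi(X)$. By (8), $\mathcal R\le Ct^2\beta$ for small $t$. ∎

### 4.3 Summing over scales

For the rest of Section 4, fix a chart as in Assumption 1 and a compact set $\mathcal K\subset U$. Let $\mathcal K'\subset U$ be a compact neighborhood of $\mathcal K$, and let $\mathcal X$ be a closed ball containing $\operatorname{supp}\mu$. Choose $L\ge1$ such that $\Psi_p$ is $L$-bi-Lipschitz on $\mathcal X$ for all $p\in\mathcal K'$. Put
$$s_k=4L^22^{-k},\qquad\Lambda_k(x)=1+\log\frac{G_{s_k}\mu(x)}{G_{s_k/(8L^4)}\mu(x)}.$$
By (9),
$$1+M_{\mu_p,\beta}(\Psi_p(x))\le C\Lambda_k(x)\qquad(p\in\mathcal K',\ x\in\mathcal X,\ \beta\in I_k). \tag{11}$$
If $\mu$ is doubling, summing over dyadic annuli shows that $G_s\mu(x)$ is comparable to $\mu(B(x,\sqrt s))$ on $\operatorname{supp}\mu$. In that case the $\Lambda_k$ are uniformly bounded there. For general $\mu$, the next lemma takes the place of this bound.

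**Lemma 4.2.** *There is $C_0=C_0(d,L)$ such that, for all nonnegative $\omega\in L^1(\mu)$ and all $A\ge1$,*
$$\sum_{k\ge1}\frac1k\Big(\int\Lambda_k\min(\omega,2^{Ak})\,d\mu-C_0\|\omega\|_1\Big)_+<\infty.$$

*Proof.* **1. A pointwise bound.** Let $\varphi_s(y)=(\pi s)^{-d/2}e^{-|y|^2/s}$. We claim that for $s\in[s_k,2s_k]$,
$$\Lambda_k(x)\le C+Cs\int|\nabla\log G_s\mu(y)|^2\varphi_s(y-x)\,dy. \tag{12}$$
Normalize to $s=1$ and $x=0$. Let $W$ have law proportional to $e^{-|w|^2}d\mu(w)$. By Jensen's inequality,
$$\Lambda_k(0)\le1+\log\frac{G_1\mu(0)}{G_{1/(16L^4)}\mu(0)}\le1+16L^4\,\mathbb E|W|^2.$$
The function $\Phi(y)=\log\mathbb Ee^{2y\cdot W}$ is convex, with $\Phi(0)=0$ and $\nabla\Phi(y)=\nabla\log G_1\mu(y)+2y$. Let $b$ be the maximum of $|\nabla\Phi|$ on the closed unit ball, attained at $y_0$. By monotonicity of $\nabla\Phi$, we have $|\nabla\Phi|\ge b/2$ on a cone with vertex $y_0$ and half-angle $\pi/3$. Hence $b^2\le C\int|\nabla\Phi|^2\varphi_1$.

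On the other hand, $\mathbb Ee^{\pm2W_i}\le e^b$. So $\mathbb P(|W_i|>r)\le2e^{b-2r}$, and $\mathbb E|W|^2\le C(1+b^2)$. This proves (12).

**2. An entropy bound.** Let $\sigma$ be a probability measure with bounded density with respect to $\mu$. Put $\sigma^s=\sigma*\varphi_s$, $\mu^s=\mu*\varphi_s$ and $H(s)=\mathrm{KL}(\sigma^s|\mu^s)$. Then $0\le H(s)\le\mathrm{KL}(\sigma|\mu)$. Both densities solve the heat equation with diffusivity $1/4$, and integration by parts gives de Bruijn's identity
$$H'(s)=-\frac14\int\Big|\nabla\log\frac{\sigma^s}{\mu^s}\Big|^2\sigma^s.$$
Convexity of Fisher information gives $\int|\nabla\log\sigma^s|^2\sigma^s\le2d/s$. Integrating (12) against $\sigma$, we obtain
$$\int\Lambda_k\,d\sigma\le C_0-CsH'(s),\qquad s\in[s_k,2s_k].$$
Average this in $s$ with respect to $ds/s$. The intervals $[s_k,2s_k]$ do not overlap, so
$$\sum_k\Big(\int\Lambda_k\,d\sigma-C_0\Big)_+\le C\,\mathrm{KL}(\sigma|\mu). \tag{13}$$

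**3. Truncation.** Assume $\omega\neq0$. Let $b_j=2^{A2^{j+1}}$ and $\omega_j=\min(\omega,b_j)$. Apply (13) to $\omega_j\mu/\|\omega_j\|_1$. The terms of our series with $2^j\le k<2^{j+1}$ then sum to at most
$$C2^{-j}\Big(1+\int\omega_j\log_+\omega_j\,d\mu\Big).$$
Finally, $\sum_j2^{-j}\omega_j\log_+\omega_j\le8A\omega$ pointwise. Indeed, the terms with $b_j<\omega$ contribute at most $2A\sum_{b_j<\omega}b_j\le4A\omega$. If $j_0$ is the first index with $b_{j_0}\ge\omega$, the remaining terms contribute at most $2^{1-j_0}\omega\log b_{j_0}\le4A\omega$. ∎

### 4.4 Regularity

The truncation in Lemma 4.2 will let us treat parameters whose distance is at least a power of $\beta$. For closer parameters, we need derivative bounds that are polynomial in $1/\beta$. Bounds through the spectral gap of the plan do not suffice, since that gap can be exponentially small. We use a level-set argument instead.

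**Lemma 4.3.** *Let $\mathcal X$ be partitioned into $n$ Borel cells. Let $\pi=\kappa\,\mu\otimes\mu$, where $\kappa>0$ and $\sup\kappa\le2\inf\kappa$ on each product of two cells. Suppose that $u,v,F$ are bounded and that both marginals of $(u(x)-v(y)-F(x,y))\,\pi$ vanish. Then $|u(x)-v(y)|\le36n\|F\|_{L^\infty(\pi)}$ almost everywhere.*

*Proof.* By scaling, assume $|F|\le1$. On each cell of positive measure, choose medians of $u$ and $v$ with respect to $\mu$. Let $\ell$ be a real number at distance more than $9$ from all these medians. Let $A$ be the set where exactly one of $u(x),v(y)$ exceeds $\ell$. Testing the hypothesis against $\mathbf 1_{u(x)>\ell}-\mathbf 1_{v(y)>\ell}$ gives
$$\int_A|u(x)-v(y)|\,d\pi\le\pi(A).$$

Let $A'=A\cap\{|u(x)-v(y)|\ge9\}$. Consider a product of two cells, with the normalized product measure.

- If the two relevant medians lie on opposite sides of $\ell$, then $A'$ has measure at least $1/4$.
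- If they lie on the same side, let $\alpha,\alpha'$ be the probabilities that $u$ and $v$, respectively, lie on the other side. Then $A$ has measure at most $\alpha+\alpha'$, and $A'$ has measure at least $(\alpha+\alpha')/2$.

Hence $\pi(A')\ge\pi(A)/8$. It follows that $\frac98\pi(A)\le\pi(A)$, so $\pi(A)=0$. Since $\kappa>0$, either $u,v>\ell$ almost everywhere or $u,v\le\ell$ almost everywhere. Therefore the smallest interval containing the essential ranges of $u$ and $v$ is covered by $2n$ intervals of length $18$. ∎

**Proposition 4.3.** *For $j\ge2$, the derivatives of order $j$ of $(p,q)\mapsto S_\beta(\mu_p,\mu_q)$ are bounded on $\mathcal K'\times\mathcal K'$ by $C_j\beta^{-(2j-3)d-(j-1)}$. In particular, for $p\in\mathcal K$, $|\xi|=1$ and $t>0$ below a threshold independent of $\beta$,*
$$\big|t^{-2}S_\beta(\mu_p,\mu_{p+t\xi})-g_p^\beta(\xi)\big|\le Ct\beta^{-3d-2}. \tag{14}$$

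*Proof.* Lift the plan between $\mu_p$ and $\mu_q$ to $\mathcal X\times\mathcal X$. Its density satisfies
$$\log\kappa=u(x)-v(y)-c(x,y)/\beta,\qquad c(x,y)=|\Psi_p(x)-\Psi_q(y)|^2.$$
Modulo constants, $(u,v)$ is a smooth function of $(p,q)$ with values in $C(\mathcal X)^2$. This follows from the implicit function theorem [17, Lemma 4.4]; see also [4].

Since $\log\kappa$ is $C/\beta$-Lipschitz, Lemma 4.3 applies with $n\le C\beta^{-d}$ cells. For a nonzero multi-index $\alpha$ in $(p,q)$, write
$$\partial^\alpha\kappa=(\partial^\alpha\log\kappa+P_\alpha)\kappa.$$
Here $P_\alpha$ is a sum of products of at least two derivatives of $\log\kappa$, of total order $|\alpha|$. The marginals of $\partial^\alpha\kappa\;\mu\otimes\mu$ vanish. Apply Lemma 4.3 to $\partial^\alpha u$, $\partial^\alpha v$ and $F=\partial^\alpha c/\beta-P_\alpha$. By induction,
$$\|\partial^\alpha\log\kappa\|_{L^\infty(\mu\otimes\mu)}\le Cn^{2|\alpha|-1}\beta^{-|\alpha|}.$$

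We have $\mathrm{OT}_\beta=\beta\int(u-v)\,d\mu$ and $\int\partial\kappa\,d(\mu\otimes\mu)=0$. Hence the first derivatives of $\mathrm{OT}_\beta$ are $\int(\partial c)\,\kappa\,d(\mu\otimes\mu)$. Differentiating $j-1$ more times gives the stated bound. Taylor's theorem with $j=3$ gives (14). ∎

### 4.5 Proof of Theorem 3.1

Write $Q_\beta(t)=t^{-2}S_\beta(\mu_p,\mu_{p+t\xi})$ for $p\in\mathcal K$ and $|\xi|=1$. Fix $\delta\in(0,1)$. Constants $C'$ may depend on $\delta$, while constants $C$ do not. We take $t$ below a threshold that depends on $\delta$ but not on $p,\xi,\beta$.

**1. Lower bound.** By continuity and compactness, finitely many functions $\phi$ attain the supremum in (6) to within $\delta$ for all $(p,\xi)$. Apply Proposition 4.2 on $(\mathcal X,\mu)$, with $X=\Psi_p$ and $Y=\Psi_{p+t\xi}$. For every $\beta$, we obtain
$$Q_\beta(t)\ge g_p^0(\xi)-\delta-C'(t+\sqrt\beta). \tag{15}$$

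**2. A nearly optimal coupling.** In the same way, finitely many $z\in\mathcal Z$ nearly attain the infimum in (6). Approximate each of them by a field $\tilde z\in C_c^\infty$ with $\int|z-\tilde z|^2d\mu\le\delta$. We can arrange that for every $(p,\xi)$, one of these finitely many pairs satisfies
$$\int|w|^2d\mu\le g^0_p(\xi)+\delta,\qquad w:=\partial_\xi\Psi_p+\nabla\Psi_p\,\tilde z.$$

Fix such a pair. The constant curve $\mu$ solves the continuity equation with velocity $z\in L^2(\mu)$. By the superposition principle [1, Theorem 8.2.1], there is a random absolutely continuous curve $(\gamma_r)_{r\in[0,2]}$ such that $\dot\gamma_r=z(\gamma_r)$ almost everywhere and $\gamma_r\sim\mu$ for every $r$. By continuity, it stays in $\operatorname{supp}\mu$.

Let $e^*(r)$ be the uncentered Hardy–Littlewood maximal function of $r\mapsto|z-\tilde z|(\gamma_r)$. Define $\omega\ge0$ by requiring, for all bounded Borel $F$,
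$$\int F\omega\,d\mu=\mathbb E\int_0^2F(\gamma_r)\,e^*(r)^2\,dr.$$
The $L^2$ maximal inequality gives $\|\omega\|_1\le C\delta$. The weight $\omega$ depends only on the pair $(z,\tilde z)$, and not on $t$ or $\beta$.

Let $s$ be uniform on $[0,1]$ and independent of $\gamma$. Set
$$X=\Psi_p(\gamma_s),\qquad Y=\Psi_{p+t\xi}(\gamma_{s+t}),\qquad\bar e=\frac1t\int_s^{s+t}|z-\tilde z|(\gamma_r)\,dr.$$
Then $X\sim\mu_p$ and $Y\sim\mu_{p+t\xi}$, and
$$V=Y-X=\int_0^t\big(\partial_\xi\Psi_{p+r\xi}+\nabla\Psi_{p+r\xi}\,z\big)(\gamma_{s+r})\,dr.$$
Let $x$ denote either $\gamma_s$ or $\gamma_{s+t}$. Since $|\gamma_{s+r}-x|\le t(\|\tilde z\|_\infty+\bar e)$ for $0\le r\le t$,
$$|V-tw(x)|\le Ct\bar e+C't^2(1+\bar e).$$
For small $t$, the right-hand side is at most $Ct\bar e+C't^2$, and the left-hand side is also at most $C$. Moreover, $\bar e\le\min(e^*(s),e^*(s+t))$, so $\mathbb E[\bar e^2\mid x]\le\omega(x)$. Hence
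$$\mathbb E\big[\,|V-tw(x)|^2\ \big|\ x\,\big]\le Ct^2\min(\omega(x),t^{-2})+C't^4. \tag{16}$$

**3. Upper bound.** By (16), $\mathbb E|V|^2\le t^2(g^0_p(\xi)+C\sqrt\delta+C't)$. To estimate $\mathcal R$ in Proposition 4.1, take $x=\gamma_s$ when $Z=X$, and $x=\gamma_{s+t}$ when $Z=Y$. In both cases $w(x)$ is a Lipschitz function of $Z$, so
$$|V-V'|^2\le3|V-tw(x)|^2+3|V'-tw(x')|^2+C't^2|Z-Z'|^2.$$
Use the symmetry of $\pi_{ZZ}$ together with (8), (11) and (16). For $\beta\in I_k$, this gives
$$Q_\beta(t)\le g_p^0(\xi)+C\sqrt\delta+C'(t+\beta)+C\int\Lambda_k\min(\omega,t^{-2})\,d\mu. \tag{17}$$

If $t\ge\beta^{3d+3}$, then $t^{-2}\le2^{(12d+12)k}$. By Lemma 4.2, the last integral is then at most $C\delta$ for all $k$ outside a thin set. There are only finitely many weights $\omega$, so one thin set works for all $(p,\xi)$. If $\mu$ is doubling, the integral is at most $C\delta$ for every $k$.

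If $t<\beta^{3d+3}$ and $\beta$ is small, then (14) gives $Q_\beta(t)\le Q_\beta(\beta^{3d+3})+C\beta$. This reduces the estimate to the previous case.

**4. Conclusion.** After renaming $\delta$, we have shown the following. For every $\delta>0$, there are $r_\delta>0$ and a thin set $\mathcal E_\delta$, finite in the doubling case, such that
$$|Q_\beta(t)-g^0_p(\xi)|\le\delta\qquad(0<t\le r_\delta,\ \beta\in I_k,\ k\notin\mathcal E_\delta). \tag{18}$$
Cover $\mathcal M$ by finitely many sets $\mathcal K$, and choose $r_\delta$ and $\mathcal E_\delta$ to work for all of them. From each $\mathcal E_{1/j}$, remove finitely many elements so that the remaining reciprocals sum to at most $2^{-j}$. The union $\mathcal E$ of the resulting sets is thin, and in the doubling case it can be taken empty.

Letting $t\to0$ in (18) shows that $g^\beta\to g^0$ uniformly off $\mathcal E$. Letting $\beta\to0$ instead, and using (2), gives
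$$|t^{-2}W_2^2(\mu_p,\mu_{p+t\xi})-g^0_p(\xi)|\le\delta\qquad(0<t\le r_\delta). \tag{19}$$
Now (18) and (19) control $|S_\beta-W_2^2|/d_{\mathcal M}^2$ near the diagonal, and (2) controls it elsewhere. For a non-degenerate family, (19) and compactness give $W_2^2\ge c\,d_{\mathcal M}^2$. The statement about the ratio follows. ∎

**Remark 4.1.** For a non-degenerate family, (15) and (2) give
$$S_\beta(\mu_p,\mu_q)\ge c\,d_{\mathcal M}(p,q)^2 \tag{20}$$
for *all* sufficiently small $\beta$. So $g^\beta$ is uniformly positive definite. By Proposition 4.3 and the geodesic equation, the first four derivatives of its unit-speed geodesics are bounded by a power of $1/\beta$. The proof of [17, Proposition 3.1] then gives (1) with $K$ at most polynomial in $1/\beta$.

## 5 Example: a rotating annulus

We now prove Theorem 3.3. Rotating a nearly uniform annulus costs almost nothing in $W_2$, because mass can circulate backwards. We insert narrow bottlenecks that barely obstruct this circulation. At regularization $2^{-k}$, however, the Sinkhorn divergence treats the $k$th bottleneck as a complete cut.

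**Construction.** Choose $c_k\ge1$ with $c_k\to\infty$ and $\sum_{k\in\mathcal E}c_k/k<\infty$. Put
$$\ell_k=2^{-k/2},\quad T_k=\tfrac13\log(1/\ell_k),\quad R_k=\ell_k\sqrt{T_k},\quad w_k=\frac{\ell_k^2}{2R_k},\quad\rho_k=\frac{kw_k}{c_k}.$$
Let $\mathcal A=\{1\le|x|\le1.1\}\subset\mathbb R^2$. For each $k\in\mathcal E$ with $k\ge k_0$, use Cartesian coordinates whose positive $x_1$-axis is the ray of angle $1/k$, and set
$$\rho(x)=\rho_k\,e^{|x_2|/w_k}\qquad\text{on }\mathcal A\cap\{x_1>0,\ |x_2|\le R_k\}.$$
Set $\rho=1$ on the rest of $\mathcal A$, and let $\mu$ be $\rho\,dx$, normalized.

For large $k_0$, the enlarged strips $\mathcal A\cap\{x_1>0,\ |x_2|\le4R_k\}$ are disjoint and lie in the sector of angles $(0,1)$. On the $k$th strip, $\rho\le ke^{-T_k}<1$. No nontrivial rotation preserves $\{\rho<1\}$, so $\theta\mapsto\mu_\theta$ is injective.

By symmetry, $g^\beta(\partial_\theta)$ and $g^0(\partial_\theta)$ do not depend on $\theta$; we denote them by $g^\beta$ and $g^0$. We have $g^0>0$, since otherwise $\mu_\theta$ would be constant.

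**The Wasserstein metric.** Write $x^\perp=(-x_2,x_1)$. The integral of $1/\rho$ over the $k$th strip is at most $Cw_k/\rho_k=Cc_k/k$. Hence $z=-x^\perp/\rho$ belongs to $\mathcal Z$. By (6),
$$g^0\le C\int_{\mathcal A}\frac{(1-\rho)^2}{\rho}\,dx\le C\sum_{k\in\mathcal E,\ k\ge k_0}\frac{c_k}k\le\delta$$
when $k_0$ is large.

**The Sinkhorn metric.** Let $\beta=2^{-k}$ with $k\in\mathcal E$, and let $\pi=\pi_{\mu\mu}$. In the $k$th coordinates, put $H_\pm=\mathcal A\cap\{x_1>0,\ \pm x_2>0\}$.

**Claim 5.1.** *As $k\to\infty$ in $\mathcal E$, $\pi(H_+\times H_-)=o(\beta)$.*

The claim is proved in Appendix B. Let $u\in[0,2\pi)$ be the polar angle in the same coordinates, and set
$$F(x,y)=x\cdot y^\perp-u(x)+u(y).$$
Rotating $y$ by an angle $t$ changes the cost by $2(1-\cos t)\,x\cdot y-2\sin t\;x\cdot y^\perp$. Here $x\cdot y^\perp$ may be replaced by $F$ when integrating against a coupling of $\mu$ with itself. Also, $\mathrm{OT}_\beta(\mu_t,\mu_t)=\mathrm{OT}_\beta(\mu,\mu)$. Thus (4) and the Gibbs variational principle give
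$$S_\beta(\mu,\mu_t)\ge-\beta\log\int\exp\Big(\frac{2F\sin t-2(1-\cos t)\,x\cdot y}{\beta}\Big)d\pi.$$
Since $F$ is antisymmetric, $\int F\,d\pi=0$. Expanding at $t=0$ gives
$$g^\beta\ge\int x\cdot y\,d\pi-\frac2\beta\int F^2d\pi.$$
By (8), the first term is at least $1-\beta/2$.

For almost every pair outside $(H_+\times H_-)\cup(H_-\times H_+)$, we have
$$|F|\le0.21\,|x-y|+C|x-y|^3.$$
This is clear when $|x-y|>1$, because $F$ is bounded. When $|x-y|\le1$, the signed angle $\alpha$ from $y$ to $x$ satisfies $2|\sin(\alpha/2)|\le|x-y|$ and equals $u(x)-u(y)$. Then $F=|x||y|\sin\alpha-\alpha$, and the bound follows.

By (8) and Claim 5.1, $\int F^2d\pi\le(0.21)^2\beta+o(\beta)$. Hence
$$\liminf_{k\in\mathcal E}g^{2^{-k}}\ge1-2(0.21)^2>0.9.$$

**The graph Laplacian.** Proposition 4.1, with $Y$ a rotation of $X$, and (8) show that $g^\beta$ is bounded. Pass to a subsequence of $\mathcal E$ along which $g^{2^{-k}}\to g^*\ge0.9$. Let $\beta_N$ run through the corresponding values so slowly that $\sqrt{\varepsilon_N}\le\beta_N^9$ eventually.

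By (14) and (20), Proposition A.1 applies with the metric $g^*d\theta^2$. For uniform sampling and a constant metric $g\,d\theta^2$, the eigenvalues are $n^2/(2\pi g^{3/2})$, $n\in\mathbb Z$. The last assertion of Theorem 3.3 therefore holds with $\tau=(g^0/g^*)^{3/2}\le\delta$. ∎

## 6 Conclusion and future work

For smooth deformations of any compactly supported measure, Sinkhorn graph Laplacians recover the Wasserstein geometry off a thin set of regularization scales. Thinness is exactly the restriction on where they can fail. Failure requires a template that is not doubling.

The theorems give no rate of convergence, and they concern spectral rather than pointwise convergence. They also assume that the divergences are computed exactly. Rates would require quantitative control of the approximations in (6). Since $\beta$ may decrease arbitrarily slowly compared with $\varepsilon$, it would also be natural to combine Theorem 3.2 with sample complexity bounds for $S_\beta$.

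## A Proof of Theorem 3.2

By (18) and (20), the theorem follows from the next proposition, applied with $D_N(p,q)=S_{\beta_N}(\mu_p,\mu_q)$.

**Proposition A.1.** *Let $g$ and the samples be as in Section 2.1, and assume (7). Let $D_N$ be symmetric, with $D_N\ge c\,d_{\mathcal M}^2$ for large $N$. Suppose that, in charts,*
$$\varepsilon_N^{-1}D_N(p,p+\sqrt{\varepsilon_N}\,\xi)\to g_p(\xi)$$
*locally uniformly in $(p,\xi)$. Then the graph Laplacians built from $D_N$ converge spectrally for $g$.*

*Proof.* Write $\varepsilon=\varepsilon_N$ and $\mathsf P=P\,\mathrm{vol}_g$. Let $E_N$ be the quadratic form of $\mathcal L_N$ with respect to the empirical measure.

**1. Interpolation.** Choose $r_N=o(\sqrt\varepsilon)$ with $Nr_N^m/\log N\to\infty$. The Voronoi cells of a maximal $r_N$-separated set have diameter at most $2r_N$ and mass at least $cr_N^m$. By Chernoff's bound and Borel–Cantelli, almost surely each cell $Q$ contains $(1+o(1))N\mathsf P(Q)$ samples, uniformly in $Q$.

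Divide each cell into pieces of equal mass, one for each of its samples. This defines $\iota_N$, with $d_{\mathcal M}(\iota_Np,p)\le2r_N$ and $\mathsf P(\iota_N^{-1}(x_i))=(1+o(1))/N$. The map $u\mapsto\hat u=u\circ\iota_N$ preserves $L^2$ norms up to a factor $1+o(1)$, and
$$E_N(u)=\frac{1+o(1)}{m_2\varepsilon^{m/2+1}}\iint\kappa_N(p,q)\,(\hat u(p)-\hat u(q))^2\,d\mathsf P(p)\,d\mathsf P(q),$$
where $\kappa_N(p,q)=h(D_N(\iota_Np,\iota_Nq)/\varepsilon)$. By hypothesis, $\kappa_N\le Ce^{-cd_{\mathcal M}^2/\varepsilon}$, and $\kappa_N(p,p+\sqrt\varepsilon\xi)\to h(g_p(\xi))$ locally uniformly. We will also use
$$\int h(g_p(\xi))\,du_p(\xi)^2\sqrt{\det g_p}\,d\xi=m_2|du_p|_g^2. \tag{21}$$

**2. Upper bound.** For smooth $u$, dominated convergence and (21) give $E_N(u)\to E(u)$. Smooth functions are dense in $H^1$, so the min–max principle gives $\limsup_N\lambda_j^N\le\lambda_j$.

**3. Compactness and lower bound.** Suppose that $u_N$ has bounded norm and bounded energy. Since $h(0)>0$, the quotients
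$$\frac{\hat u_N(p+\sqrt\varepsilon\xi)-\hat u_N(p)}{\sqrt\varepsilon}$$
are bounded in $L^2(dp\,d\xi)$ for $|\xi|\le c$ and $p$ in a compact subset of a chart. Consequently, the mollification of $\hat u_N$ at scale $c\sqrt\varepsilon$ is locally bounded in $H^1$, and it differs from $\hat u_N$ by $O(\sqrt\varepsilon)$ in $L^2$. By Rellich's theorem, a subsequence of $\hat u_N$ converges in $L^2$ to some $u\in H^1$.

The quotients converge to $du_p(\xi)$ in distributions. They therefore converge weakly in $L^2$ on relatively compact open subsets of $\{h(g_p(\xi))>0\}$, where they are bounded. Weak lower semicontinuity, a partition of unity and (21) give $E(u)\le\liminf E_N(u_N)$ along the subsequence.

**4. Conclusion.** By Steps 2 and 3, every subsequence has a further subsequence along which the $\hat u_j^N$ converge to orthonormal functions $u_j$ with
$$E(u_j)\le\liminf\lambda_j^N\le\limsup\lambda_j^N\le\lambda_j.$$
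By induction on $j$ and the variational characterization of eigenvalues, equality holds throughout, and $u_j$ is an eigenfunction for $\lambda_j$. ∎

## B Proof of Claim 5.1

Drop the index $k$ from $\ell,T,R,w$, so that $\beta=\ell^2$ and $\ell=e^{-3T}$. Write $\pi=e^{-|x-y|^2/\beta}a\otimes a$ and $Z=G_\beta a$. The density of $a$ is comparable to $\rho/Z$. Define
$$\Gamma_\pm=H_\pm\cap\{|x_2|\le R\},\qquad O_\pm=H_\pm\setminus\Gamma_\pm,\qquad W_\pm=O_\pm\cap\{|x_2|\le4R\}.$$

**Bounds on $a$ and $Z$.** By (3), every square of side $\ell$ has $a$-mass at most $C\ell$. Summing over squares gives $Z\le C\ell$ and
$$\int_{y_2\le-b}e^{-|x-y|^2/\beta}da(y)\le C\ell\,e^{-(x_2+b)^2/\beta}\qquad(x_2,b\ge0). \tag{22}$$
Since $\rho=1$ on $W_\pm$, the density of $a$ there is at least $c/\ell$.

Within the enlarged strip, the boundary circles deviate from vertical lines by $O(R^2)=o(\ell)$. So for $x$ in that strip and any interval $J\subset[-4R,4R]$ of length $\ell$, the set $\{y\in\mathcal A:|y_1-x_1|\le\ell,\ y_2\in J\}$ has area at least $\ell^2/2$.

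This has two consequences. First, $Z\ge c\ell$ on $W_\pm$, so the density of $a$ on $W_\pm$ is comparable to $1/\ell$. Second,
$$Z(x)\ge c\ell\exp\!\big(-(R-|x_2|)^2/\beta-2\sqrt T\big)\qquad(x\in\Gamma_\pm). \tag{23}$$

**Pairs in $O_+\times O_-$.** A horizontal band of height $\ell$ has $a$-mass at most $C$. Summing (22) over such bands gives
$$\pi(O_+\times O_-)\le C\ell e^{-4T}=C\beta e^{-T}.$$

**Pairs in $\Gamma_+\times O_-$.** Let $x\in\Gamma_+$. Reflecting $y\in W_+$ into $W_-$ multiplies the Gaussian kernel by $e^{-4x_2y_2/\beta}\le e^{-2x_2/w}$. The densities of $a$ on $W_+$ and $W_-$ are comparable, so $\pi_x(W_-)\le Ce^{-2x_2/w}$. By (22) and (23),
$$\pi_x(O_-\setminus W_-)\le C\exp\!\big(-15T-10Rx_2/\beta+2\sqrt T\big)\le Ce^{-2x_2/w}.$$
Therefore
$$\pi(\Gamma_+\times O_-)\le C\int_0^R\rho_ke^{-s/w}ds\le C\rho_kw=\frac{Ck\beta}{4Tc_k}\le\frac{C\beta}{c_k}.$$
The same argument applies to $O_+\times\Gamma_-$.

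**Pairs in $\Gamma_+\times\Gamma_-$.** By (23), the density of $a$ on $\Gamma_\pm$ is at most
$$C\rho_k\ell^{-1}\exp\!\big(T+2\sqrt T+x_2^2/\beta\big).$$
For these pairs, $(x_2-y_2)^2\ge x_2^2+y_2^2$. Using $\rho_k\le k\ell$, we obtain
$$\pi(\Gamma_+\times\Gamma_-)\le C\rho_k^2\ell^{-2}e^{2T+4\sqrt T}R^2\ell\le C\beta\,k^2T\,e^{-T+4\sqrt T}.$$

Since $T=(k\log2)/6$ and $c_k\to\infty$, each of these bounds is $o(\beta)$. ∎
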